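\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sV}{\mathsf{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
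\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Linear Regression with Common Unobserved Heterogeneity\\ below the Detection Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Freeman (2026) remove weak confounding factors from a panel regression
while keeping the low-rank variation that belongs to the regressors alone. In a
square panel their normality theorem requires $c\,\epsilon\gg N^{-1/6}$, where
$c$ is the strength of the factors in the outcome and $\epsilon$ is their
relevance for the regressors. We construct an estimator that is
$\sqrt{NT}$-asymptotically normal as soon as $c\,\epsilon^2\gg N^{-1}$. This
reaches far below the level $c\asymp N^{-1/2}$ at which principal components
lose the factors. The result extends to every polynomial ratio of $N$ and $T$
and does not need a factor structure in the regressors. Under homoskedasticity
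the estimator keeps all the regressor-only variation, and it is at least as
precise as theirs at the strengths their theorem allows. A lower bound shows
that our frontier is exact when $\epsilon\gg\min(N,T)^{-1/4}$ and has the
correct exponents for every $\epsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider inference on the slope $\beta_0\in\R^d$ in the panel regression
\begin{equation}\label{eq:y}
 y_{it}=x_{it}'\beta_0+g(\alpha_i,\gamma_t)+\varepsilon_{it},
 \qquad i\le N,\quad t\le T .
\end{equation}
The array $g(\alpha_i,\gamma_t)$ is unobserved, has fixed rank $R$, and may be
correlated with the regressors. \citet{CF}, hereafter CF, decompose the
regressors as
\begin{equation}\label{eq:x}
 x_{it}=g_x(\alpha_i,\gamma_t)+\wt g_x(\wt\alpha_i,\wt\gamma_t)+\eta_{it}.
\end{equation}
The common block $g_x=\E[x_{it}\mid\alpha_i,\gamma_t]$ creates the bias. The
$x$-only block $\wt g_x$ and the shock $\eta_{it}$ are exogenous, and a good
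estimator should use both.

Two numbers govern whether this can be done. The \emph{strength} $c_{NT}$ is
the root mean square of the weakest component of $g$. The \emph{relevance}
$\epsilon_{NT}$ is the root mean square of the coefficients from regressing
$x_{it}$ on a standardised outcome factor, or on its loadings. We determine how
small these two numbers can be. Existing methods fall into three groups.

\begin{example}[Factor and CCEF estimators]
Least squares with interactive effects \citep{Bai} keeps the $x$-only block,
but it relies on principal components finding the outcome factors. Estimators
that also purge the factors of the regressors \citep{Pesaran,BG}, which in
principal-components form CF call CCEF, can tolerate weak outcome factors. They
lose the $x$-only block.
\end{example}

\begin{example}[Bias-aware intervals]
\citet{Zhu} and \citet{AWZ} impose no strength condition. Their intervals allow
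for a worst-case bias and rely on high-rank variation in the regressors.
\end{example}

\begin{example}[The CUH estimator]
The common unobserved heterogeneity (CUH) estimator of CF purges the outcome
principal components and the projections of the regressors on them. Their
Theorem~2 gives $\sqrt{NT}$-normality with the $x$-only block retained. By
their Remark~3(iv), its rate condition is
\begin{equation}\label{eq:cf}
 c_{NT}\,\epsilon_{NT}\gg\Big\{\frac{N\vee T}{(N\wedge T)^2}\Big\}^{1/6}.
\end{equation}
This is well above their detection condition $c_{NT}\sqrt{N\wedge T}\to\infty$.
With $N\asymp T^\kappa$ it can hold only if $1/2<\kappa<2$.
\end{example}

Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:cf} by
\begin{equation}\label{eq:ours}
 \sqrt{NT}\,c_{NT}\,
 \big(\epsilon_{NT}\vee n^{-\delta}N^{-1/4}\big)
 \big(\epsilon_{NT}\vee n^{-\delta}T^{-1/4}\big)\to\infty ,
\end{equation}
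where $n=N\vee T$ and $\delta>0$ can be arbitrarily small. In particular
$\sqrt{NT}c_{NT}\epsilon_{NT}^2\to\infty$ suffices, for every $\kappa$, whether
or not the factors are detectable. The estimator, which we call confined least
squares (CLS), has three steps.
\begin{enumerate}[1.]
\item Build a subspace of $\R^N$ and a subspace of $\R^T$, both of slowly
growing dimension. They come from the principal components of the regressors
and from a few power iterations on a small pilot sample.
\item Extrapolate the heterogeneity that lies outside these subspaces from the
part that lies inside, and subtract it from the outcome.
\item Run least squares with $R$ interactive effects confined to the two
subspaces. Repeat steps 2 and 3.
\end{enumerate}
The subspaces do not have to contain the factors, and may even be
asymptotically orthogonal to them. Step 3 removes only $R$ directions on each
side, which is why the $x$-only block survives (Proposition~\ref{prop:eff}).

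Theorem~\ref{thm:lower} gives a converse. Suppose the left side of
\eqref{eq:ours} stays bounded when $n^{-\delta}$ is replaced by some sequence
that diverges, however slowly. Then, over a simple class of models with this
strength and relevance, no asymptotically unbiased estimator has the precision
of CLS. An estimator with the same centred normal limit throughout the class
gains nothing at all from the $x$-only block. Table~\ref{tab} compares the two
frontiers in a square panel.

\begin{table}[ht]
\centering
\caption{Required strength with one outcome factor, $N\asymp T$ and
$\epsilon_{NT}\asymp N^{-b}$}\label{tab}
\begin{tabular}{lccc}
\hline\hline
Relevance & CF, Theorem 2 & Sufficient (Theorem~\ref{thm:main}) &
Impossible (Theorem~\ref{thm:lower})\\ \hline
$b=0$ & $c\gg N^{-1/6}$ & $c\gg N^{-1}$ & $c=O(N^{-1})$\\
$0<b<1/6$ & $c\gg N^{b-1/6}$ & $c\gg N^{2b-1}$ & $c=O(N^{2b-1})$\\
$1/6\le b<1/4$ & not covered & $c\gg N^{2b-1}$ & $c=O(N^{2b-1})$\\
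$b\ge1/4$ & not covered & $c\gg N^{2\delta-1/2}$ & $c=o(N^{-1/2})$\\
\hline\hline
\end{tabular}
\end{table}

\subsection*{Related literature}

The closest work is CF. The two-block formulation, the two indices of strength
and the idea of passing outcome directions through the regressors are theirs.
So is the comparison with the variance of \citet{FK}, hereafter FK. Our
identification condition is the non-collinearity condition of \citet{MW}.

\citet{BG} and \citet{BN} allow factors that are weak but consistently
estimable, and \citet{Onatski} describes the failure of principal components at
the noise edge. \citet{Zhu} shows that intervals which are valid at all factor
strengths cannot match strong-factor intervals. Our lower bound concerns a
different obstacle, namely deciding which low-rank part of the regressors is
the confounded one. Without any relevance, \eqref{eq:ours} asks for singular
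values slightly above $(NT)^{1/4}$. This is the known threshold for recovering
the shorter singular vectors of a rectangular matrix in white noise
\citep{BGN,CZ}.

Several papers use observed variables to locate factors. \citet{Higgins}
projects the panel on the column space of the regressors before applying least
squares, and derives the limit law under strong projected factors. \citet{FL}
estimate factors from exogenous weights that are assumed to be correlated with
the loadings. \citet{CKL} use such weights on both sides for inference on a
low-rank matrix whose singular values exceed $\sqrt T\log N$, and \citet{ACY}
give estimation rates with two-sided side information. Instrumental-variable
treatments of factor models include \citet{ALS} and \citet{GG}.

Our construction also borrows from numerical linear algebra. Random starting
vectors are standard there \citep{HMT}, as are noisy power iterations
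\citep{HP}. The extrapolation in step 2 is a generalised Nystr\"om
approximation with a truncated pseudo-inverse \citep{Nak}. The lower bound uses
the chi-square mixture method \citep{IS}.

The estimator is described in Section~\ref{sec:est}. Section~\ref{sec:weak}
studies the two subspaces, and Section~\ref{sec:inf} contains the normality,
efficiency and sharpness results. All proofs are in the appendices.

\section{The CLS estimator}\label{sec:est}

\subsection{Notation and asymptotic regime}

Let $Y$, $G$ and $E$ be the $N\times T$ arrays of $y_{it}$,
$g(\alpha_i,\gamma_t)$ and $\varepsilon_{it}$. It is convenient to rescale the
regressors. Put $X_j:=(x_{it,j})/\sqrt{NT}$, $\theta_0:=\sqrt{NT}\beta_0$ and
$X\theta:=\sum_jX_j\theta_j$, so that
\[
 Y=X\theta_0+G+E,\qquad G=\sqrt{NT}\sum_{r\le R}\sigma_ru_rv_r' .
\]
Here $U=(u_1,\dots,u_R)$ and $V=(v_1,\dots,v_R)$ have orthonormal columns, and
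$\sigma_1\ge\dots\ge\sigma_R=c_{NT}>0$. As in CF, $d$ and $R$ are fixed and
known, and $N,T\to\infty$ with $N\asymp T^\kappa$ for some $\kappa>0$. The
second-moment matrices of the regressors are
\[
 D_\alpha:=\sum_jX_jX_j',\qquad D_\gamma:=\sum_jX_j'X_j .
\]

We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_F$
and $\ip{\cdot,\cdot}$ for the Frobenius norm and inner product. For a matrix
$H$, $s_r(H)$ is its $r$th singular value, $H^+$ its pseudo-inverse and
$H_{i\cdot}$ its $i$th row, and $\ip{X,H}:=(\ip{X_j,H})_{j\le d}$. The matrix
$P_H$ projects on $\col(H)$ and $M_H:=I-P_H$, with the same notation for
subspaces. For an index set $\cN$, $I_\cN$ is the diagonal matrix of its
indicator. The constants $C<\infty$ and $c_0>0$ may change from line to line.
The relation $a\lesssim b$ means that $a\le O_p(1)\,b$ with probability
approaching one (w.p.a.1), where the $O_p(1)$ factor does not depend on any
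free variable in the statement.

We condition on $(X,G)$ and treat them as fixed, except where stated. The
results hold along every admissible sequence of designs. They therefore carry
over to random designs that meet the assumptions w.p.a.1.

\subsection{The CLS construction}

The estimator depends on a fixed integer $J\ge1$ and on an integer $K=K_{NT}$
that diverges slowly. Write $e:=J+1$. All auxiliary randomisation is
independent of the data.

\emph{Sample split.} Cut the periods into consecutive segments of length
$q:=\lceil\log^2n\rceil$, the last possibly shorter, and add an empty segment
at each end. Give every unit and every segment an independent label. Each of
the labels $0,\dots,J$ has probability $1/K$, and the label $e$ has the
remaining probability. Let $\cN_k$ be the set of units with label $k$. Let
$\cM_k$ be the union of the segments with label $k$ whose two neighbours both
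have label $e$. Different time folds are then separated by at least $q$
periods. For any array put $H^{k,l}:=I_{\cN_k}HI_{\cM_l}$.

\emph{Power iterations.} Draw independent standard Gaussian matrices
$\Phi_\alpha\in\R^{N\times R}$ and $\Phi_\gamma\in\R^{T\times R}$, and set
\[
 \cA_0:=\col\{(D_\alpha+N^{-1}I)^{1/2}\Phi_\alpha\},\qquad
 \cB_0:=\col\{(D_\gamma+T^{-1}I)^{1/2}\Phi_\gamma\}.
\]
For $k=1,\dots,e$ define the following sums of subspaces:
\begin{align*}
 \cA_k&:=\cA_0+Y^{k,k-1}\cB_{k-1}+\sum_jX_j^{k,k-1}\cB_{k-1},\\
 \cB_k&:=\cB_0+(Y^{k-1,k})'\cA_{k-1}+\sum_j(X_j^{k-1,k})'\cA_{k-1}.
\end{align*}
Thus $\cA_k$ contains $(G+E)^{k,k-1}\cB_{k-1}$, although $\theta_0$ is unknown.

\emph{Final spaces.} Let $\cA^{\rm pc}$ and $\cB^{\rm pc}$ be spanned by the
$K$ leading eigenvectors of $D_\alpha$ and $D_\gamma$. Set
\begin{equation}\label{eq:spaces}
 \cA:=\cA^{\rm pc}+\cA_e+D_\alpha\cA_e+\sum_jX_j\cB_e,\qquad
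 \cB:=\cB^{\rm pc}+\cB_e+D_\gamma\cB_e+\sum_jX_j'\cA_e .
\end{equation}
Both have dimension at most $K+C$. The last summands are analogues of the
covariate projections of CF. We drop the units of high leverage and keep
$\cN_\star:=\{i\in\cN_e:[P_\cA]_{ii}\le1/K\}$. The evaluation sample of an
array $H$ is $H^\star:=I_{\cN_\star}HI_{\cM_e}$. Under our conditions it
contains a share of the cells that tends to one.

\subsection{Transforms and scores}

Write $\Pi H:=P_\cA HP_\cB$ and $H^\perp:=H-\Pi H$. Let
$W(\theta):=Y^\star-X^\star\theta$. For $\lambda>0$, obtain $B_\lambda(\theta)$
from $\Pi W(\theta)$ by keeping those of its $R$ leading singular components
whose singular value is at least $\lambda$. The extrapolated heterogeneity is
\[
 \wh G_\lambda(\theta):=W(\theta)\,B_\lambda(\theta)^+\,W(\theta).
\]
Put $\bar m:=\lceil\log_2n\rceil$ and $\lambda_m:=K^2\max\{1,2^{-m}n\}$. Start
from the OLS coefficient $\theta^{(0)}$ of $Y^\star$ on $X^\star$, and iterate
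\begin{equation}\label{eq:ls}
 (\theta^{(m+1)},\Gamma^{(m+1)})\in
 \mathop{\rm argmin}_{\theta,\ \Gamma=\Pi\Gamma,\ \rank\Gamma\le R}
 \big\|Y^\star-\wh G_{\lambda_m}(\theta^{(m)})^\perp-X^\star\theta-\Gamma\big\|_F .
\end{equation}
The CLS estimator is $\wh\beta:=\wh\theta/\sqrt{NT}$, where
$\wh\theta:=\theta^{(2\bar m)}$.

Standard errors are clustered by unit. Let $\wh P_\alpha$ and $\wh P_\gamma$
project on the column and row spaces of $B_{K^2}(\wh\theta)$, and define
\[
 \wh Z_j:=(X_j^\star)^\perp+(I-\wh P_\alpha)(\Pi X_j^\star)(I-\wh P_\gamma),
 \qquad
 \wh E:=W(\wh\theta)-\wh G_{K^2}(\wh\theta).
\]
With $\wh Q:=(\ip{\wh Z_j,\wh Z_l})_{j,l}$ and
$\wh\psi_i:=(\sum_t\wh Z_{j,it}\wh E_{it})_{j\le d}$, the variance estimator is
\[
 \wh\sV:=\wh Q^{-1}\Big(\sum_i\wh\psi_i\wh\psi_i'\Big)\wh Q^{-1}.
\]

\section{Weak-factor theory}\label{sec:weak}

\subsection{Factor strength and covariate relevance}

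We combine strength and relevance into one singular value. For sequences
$\omega_\alpha,\omega_\gamma\in(0,1]$ put $\bar D_\alpha:=D_\alpha+\omega_\alpha I$,
$\bar D_\gamma:=D_\gamma+\omega_\gamma I$ and
\[
 S:=s_R\big(\bar D_\alpha^{1/2}\,G\,\bar D_\gamma^{1/2}\big).
\]
These sequences appear only in the assumptions. The estimator does not use
them.

\begin{assumption}[Joint strength]\label{ass:strength}
For some $\omega_\alpha,\omega_\gamma\in(0,1]$,
\[
 \Theta:=\frac{S}{\max\{1,\ n^{1/(2J)}\omega_\alpha\sqrt N,\
 n^{1/(2J)}\omega_\gamma\sqrt T\}}\to\infty .
\]
\end{assumption}

\begin{remark}[Calibration]\label{rem:cal}
(a) Take $\delta=1/(4J)$, $\omega_\alpha=n^{-2\delta}N^{-1/2}$ and
$\omega_\gamma=n^{-2\delta}T^{-1/2}$, so that $\Theta=S$. Suppose that
$U'D_\alpha U\succeq{\rm diag}(\epsilon_{u,r}^2)$ and
$V'D_\gamma V\succeq{\rm diag}(\epsilon_{v,r}^2)$, where some or all of the
$\epsilon$'s may be zero. The diagonal entries of $U'D_\alpha U$ and
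$V'D_\gamma V$ are the projection energies of CF, evaluated at the true
directions and summed over the regressors. Assumption~\ref{ass:strength} holds
if, for every $r$,
\[
 \sqrt{NT}\,\sigma_r\,(\epsilon_{u,r}\vee n^{-\delta}N^{-1/4})
 (\epsilon_{v,r}\vee n^{-\delta}T^{-1/4})\to\infty .
\]
This is \eqref{eq:ours}, read factor by factor. Strong factors that are absent
from the regressors may be mixed with undetectable factors that are present in
them.

(b) Take $\omega_\alpha=\omega_\gamma=1$. Then
$\Theta\ge c_{NT}\sqrt{N\wedge T}\,n^{-1/(2J)}$, whatever the relevance.
Assumption~6(iv) of CF implies $c_{NT}\sqrt{N\wedge T}\gg(NT)^{1/6}$. It
therefore implies Assumption~\ref{ass:strength} with $J=3$ and
$\Theta\gg(N\wedge T)^{1/6}$.
\end{remark}

\begin{assumption}[Regularity]\label{ass:reg}
With the same $\omega_\alpha,\omega_\gamma$, the following hold.
\begin{enumerate}[(i)]
\item The rows of $E$ are independent and centred, and
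$\E|\varepsilon_{it}|^p\le C$ for some $p>4$. Each row is beta mixing with
coefficient at most $C\exp(-c_0h)$ at lag $h$, and the eigenvalues of its
covariance matrix are at least $c_0$.
\item $\sum_j\norm{X_j}_F^2\le C$ and $\sigma_1\le C$. For all $\theta$ and all
$\Gamma$ of rank at most $2R$, $\norm{X\theta+\Gamma}_F\ge c_0\norm\theta$.
\item No unit or period dominates, in the sense that
\[
 \chi:=\max_{i,t}\big\{[D_\alpha]_{ii},\
 U_{i\cdot}(U'\bar D_\alpha U)^{-1}U_{i\cdot}',\
 q\,V_{t\cdot}(V'\bar D_\gamma V)^{-1}V_{t\cdot}'\big\}\to0 .
\]
\item $K\to\infty$, $K^4/\Theta\to0$ and $K^2\chi\to0$.
\end{enumerate}
\end{assumption}

Part (i) is Assumption~4(i) of CF together with a nondegeneracy condition. Part
(ii) allows the regressors to have full rank, or exact low rank above $2R$.
For part (iii), suppose that $x_{it}$, $\sqrt Nu_{ir}$ and $\sqrt Tv_{tr}$ have
bounded average fourth moments. Then $\chi$ decays polynomially under
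calibration (b). It also does so under calibration (a) if moments of some order
above four are bounded and $J$ is large. A sequence $K$ satisfying part (iv)
always exists, and $K=\lceil\log n\rceil$ works whenever $\Theta$ and $1/\chi$
grow polynomially.

\subsection{Properties of the estimated spaces}

Let $\wt U\mathbf S\wt V'$ be the rank-$R$ singular value decomposition of
$\bar D_\alpha^{1/2}G\bar D_\gamma^{1/2}$. Put
$L:=\bar D_\alpha^{-1/2}\wt U\mathbf S^{1/2}$ and
$F:=\bar D_\gamma^{-1/2}\wt V\mathbf S^{1/2}$. Then $G=LF'$, and for $x\in\R^R$
\begin{equation}\label{eq:starnorm}
 \norm x_*^2:=x'\mathbf Sx
 =\norm{D_\alpha^{1/2}Lx}^2+\omega_\alpha\norm{Lx}^2
 =\norm{D_\gamma^{1/2}Fx}^2+\omega_\gamma\norm{Fx}^2\ge S\norm x^2 .
\end{equation}
Write $L_k:=I_{\cN_k}L$, $F_k:=I_{\cM_k}F$ and $L_\star:=I_{\cN_\star}L$. The
projected loadings and factors are $\bar L:=P_\cA L_\star$ and
$\bar F:=P_\cB F_e$, and $\bar G:=\Pi G^\star=\bar L\bar F'$.

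\begin{proposition}[Retained strength]\label{prop:strength}
Under Assumptions~\ref{ass:strength} and~\ref{ass:reg},
$\norm x_*\lesssim\norm{\bar Lx}\wedge\norm{\bar Fx}$ for all $x\in\R^R$. In
particular $\Theta\le S\lesssim s_R(\bar G)$.
\end{proposition}

The projected noise $\Pi E^\star$ has norm $O_p(K)$. So the factors dominate
the noise inside $\cA\times\cB$, even if they are lost in the noise of the full
panel. To describe what lies outside, define the lifting maps
$\Psi_\alpha:=L_\star\bar L^+$ and $\Psi_\gamma:=F_e\bar F^+$. When $\bar L$
and $\bar F$ have full column rank,
\begin{equation}\label{eq:lift}
 \Psi_\alpha L_\star=L_\star,\qquad
 \Psi_\alpha=\Psi_\alpha P_{\bar L}=\Psi_\alpha P_\cA,\qquad
 P_\cA\Psi_\alpha=P_{\bar L},\qquad
 G^\star=\Psi_\alpha\bar G\Psi_\gamma',
\end{equation}
and likewise on the time side. The norms of the lifting maps may diverge. The
next result shows that they are nevertheless negligible when paired with the
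part of the regressors outside $\cA\times\cB$.

\begin{proposition}[Negligible remainder]\label{prop:closure}
Under Assumptions~\ref{ass:strength} and~\ref{ass:reg}, with
$H_j:=(X_j^\star)^\perp$,
\[
 \rho:=\max_{j\le d}\big\{\norm{H_j},\ \norm{\Psi_\alpha'H_j},\
 \norm{H_j\Psi_\gamma},\ \norm{\Psi_\alpha'H_j\Psi_\gamma}\big\}=o_p(1).
\]
\end{proposition}

The last two summands of each space in \eqref{eq:spaces} are there to secure
this property for general regressors. No rate for $\rho$ will be needed.

\section{Inference}\label{sec:inf}

\subsection{Asymptotic normality}

Let $\cT H:=\Pi H-M_{\bar L}(\Pi H)M_{\bar F}$. This is an orthogonal
projection for the Frobenius inner product, and every matrix in its range has
rank at most $2R$. Define
\[
 Z_j:=X_j^\star-\cT X_j^\star,\qquad Q:=(\ip{Z_j,Z_l})_{j,l},\qquad
 \sV:=Q^{-1}\Omega Q^{-1},
\]
where $\Omega$ is the variance of $\ip{Z,E^\star}$ with the weights $Z$ and the
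evaluation cells held fixed.

\begin{theorem}[Asymptotic normality of CLS]\label{thm:main}
Under Assumptions~\ref{ass:strength} and~\ref{ass:reg},
\[
 \sqrt{NT}(\wh\beta-\beta_0)=Q^{-1}\ip{Z,E^\star}+o_p(1).
\]
The eigenvalues of $\sV$ are bounded and bounded away from zero w.p.a.1,
$\wh\sV-\sV=o_p(1)$, and
\[
 \wh\sV^{-1/2}\sqrt{NT}(\wh\beta-\beta_0)\Rightarrow\mathcal N(0,I_d).
\]
\end{theorem}

\begin{remark}[Comparison with Theorem 2 of CF]
Besides weakening \eqref{eq:cf} to \eqref{eq:ours}, the theorem dispenses with
several conditions of CF. These are distinct singular values, a gap between
selected and unselected energies, near-commuting projections, a bound on
$\norm E$ and a preliminary estimator.

In the other direction, CF assume a nonsingular Gram matrix and a central limit
theorem for their oracle score. We derive the corresponding properties from
non-collinearity, Assumption~\ref{ass:reg}(iii) and nondegenerate errors.
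Non-collinearity is also among the conditions of \citet{MW} that CF invoke for
their preliminary estimator. Our theorem concerns a new estimator and makes no
claim about CUH itself outside the range \eqref{eq:cf}.
\end{remark}

\subsection{Efficiency}

Call the errors homoskedastic if they are uncorrelated with common variance
$\sigma_\varepsilon^2$. We compare CLS with three benchmarks. The first is the
infeasible estimator $\wh\beta^{\rm or}$ that knows the factors and loadings
and runs OLS after the transformation $H\mapsto M_UHM_V$. The second is CUH. We
write $\sV_{\rm CUH}$ for the sandwich variance of its oracle score, given the
design, when its oracle Gram matrix is nonsingular.

The third benchmark refers to the random design \eqref{eq:x}. Write
$X_j=\Gamma_{X,j}+\cV_j$, where $\Gamma_{X,j}$ is the rescaled common block.
Let $\mathcal C_0$ be the sigma algebra of the effects $(\alpha_i,\gamma_t)$.
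Suppose that, for all fixed $H$,
\begin{equation}\label{eq:twoblock}
 \E[\ip{H,\cV_j}^2\mid\mathcal C_0]\le\frac{C\norm H_F^2}{NT},\qquad
 (\ip{\cV_j,\cV_l})_{j,l}\to_p\Sigma_\eta+\wt G\succ0 .
\end{equation}
As in CF, $\Sigma_\eta$ and $\wt G$ are the second moments of $\eta_{it}$ and
$\wt g_x$. The first condition bounds the covariance operator of the exogenous
variation. It allows $\wt g_x=\wt\alpha_i'\wt\gamma_t$ with independent centred
effects. By Proposition~3 of CF, the homoskedastic variances of FK and CCEF are
\[
 \sV_{\rm FK}=\sigma_\varepsilon^2(\Sigma_\eta+\wt G)^{-1},\qquad
 \sV_{\rm CCEF}=\sigma_\varepsilon^2\Sigma_\eta^{-1}.
\]

\begin{proposition}[Variance ordering]\label{prop:eff}
Let Assumptions~\ref{ass:strength} and~\ref{ass:reg} hold.
\begin{enumerate}[(i)]
\item Suppose that they hold with $\omega_\alpha=\omega_\gamma=1$, or that
$\norm{M_{\cA^{\rm pc}}U}+\norm{M_{\cB^{\rm pc}}V}\to0$. Then
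$\sqrt{NT}(\wh\beta-\wh\beta^{\rm or})=o_p(1)$. If the errors are also
homoskedastic, then $\sV\preceq\sV_{\rm CUH}+o_p(1)$.
\item If the errors are homoskedastic and \eqref{eq:twoblock} holds, then
$\sV\preceq\sV_{\rm FK}+o_p(1)$.
\end{enumerate}
\end{proposition}

By Remark~\ref{rem:cal}(b), the first case of part (i) covers all the strengths
that CF allow. The second case gives oracle precision below the detection
boundary when the factors of the regressors span those of the outcome. Part
(ii) says that the whole $x$-only block is used throughout the range
\eqref{eq:ours}.

In the Monte Carlo design of CF the spanning condition holds, $T=N^t$ with
$t\le1$, and $c_{NT}=T^{-w}$. Their condition reads $w<1/3-1/(6t)$. Ours reads
$w<(1+t)/(2t)$, which is satisfied at every point of their grid.

\subsection{Sharpness of the frontier}

Take $d=R=1$ and consider
\begin{equation}\label{eq:design}
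 x_{it}=\sum_{l=1}^3a_{il}b_{tl}+\eta_{it},\qquad
 y_{it}=x_{it}\beta+c\,\varphi_if_t+\varepsilon_{it}.
\end{equation}
The $a_{il}$ and $b_{tl}$ are symmetric random signs, $\eta_{it}$ is a
symmetric sign times $\sqrt{\Sigma_\eta}$ for a fixed $\Sigma_\eta\ge0$, and
$\varepsilon_{it}\sim\mathcal N(0,1)$. For an unknown index
$l_0\in\{1,2,3\}$, the loading $\varphi_i$ is $a_{il_0}$ times a random sign of
mean $\varrho_u$, and $f_t$ is $b_{tl_0}$ times a random sign of mean
$\varrho_v$. All these signs and errors are mutually independent.

This is the model \eqref{eq:y}--\eqref{eq:x} with
$\alpha_i=(\varphi_i,a_{il_0})$ and $\gamma_t=(f_t,b_{tl_0})$. Term $l_0$ is
the common block and the other two terms form the $x$-only block. The strength
is $c$ and the relevances are $\varrho_u$ and $\varrho_v$. Also
$\sV_{\rm FK}=1/(\Sigma_\eta+2)$ and $\sV_{\rm CCEF}=1/\Sigma_\eta$, which is
infinite if $\Sigma_\eta=0$.

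Fix known sequences $c_{NT}\in(0,1]$ and $\epsilon_u,\epsilon_v\in[0,1]$. Let
$\mathcal P_{NT}$ be the set of laws \eqref{eq:design} with arbitrary $\beta$
and $l_0$, $c\in[c_{NT},1]$, $\varrho_u\in[\epsilon_u,1]$ and
$\varrho_v\in[\epsilon_v,1]$. Put
\[
 \mathcal I_{NT}(\varpi):=\sqrt{NT}\,c_{NT}\,
 (\epsilon_u\vee\varpi N^{-1/4})(\epsilon_v\vee\varpi T^{-1/4}).
\]
Say that a possibly randomised estimator $\wt\beta$ \emph{keeps the $x$-only
block} if, along every sequence of laws in $\mathcal P_{NT}$,
$\sqrt{NT}(\wt\beta-\beta)$ is tight and each of its weak limit points has mean
zero and variance at most $\sV_{\rm FK}$.

\begin{theorem}[Sharp frontier]\label{thm:lower}
\leavevmode
\begin{enumerate}[(i)]
\item If $\mathcal I_{NT}(n^{-\delta})\to\infty$ for some $\delta>0$, then CLS
with suitable $J$ and $K$ keeps the $x$-only block.
\item If $\mathcal I_{NT}(\varpi_{NT})=O(1)$ for some $\varpi_{NT}\to\infty$,
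then no estimator keeps the $x$-only block. Moreover, if
$\sqrt{NT}(\wt\beta-\beta)\Rightarrow\mathcal N(0,v)$ along every sequence in
$\mathcal P_{NT}$, then $v\ge\sV_{\rm CCEF}$.
\end{enumerate}
\end{theorem}

If $\epsilon_u\gg N^{-1/4}$ and $\epsilon_v\gg T^{-1/4}$, it follows that
$\sqrt{NT}c_{NT}\epsilon_u\epsilon_v\to\infty$ is necessary and sufficient
(for necessity, apply part (ii) along a subsequence). In the calibration of CF,
$c_{NT}^2\asymp N^{\alpha_R-1}$ and
$\epsilon_u^2\asymp\epsilon_v^2\asymp N^{\alpha_R^x-1}$. Part (i) then applies if
\[
 \alpha_R+\frac1\kappa+\max\Big\{\alpha_R^x-1,-\frac12\Big\}
 +\max\Big\{\alpha_R^x-1,-\frac1{2\kappa}\Big\}>0,
\]
and part (ii) applies if the left side is negative. At $\kappa=1$ the frontier
is $\alpha_R+2\max\{\alpha_R^x,1/2\}>1$, compared with
$\alpha_R+\alpha_R^x>5/3$ in CF.

\section{Conclusion}

Normal inference that uses the $x$-only variation does not require the
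confounding factors to be detectable. It requires strength and relevance to
satisfy \eqref{eq:ours}, and the exponents in that condition cannot be
improved.

Some limitations remain. Like the theorem of CF, ours takes the rank as known
and exact. At very low relevance the sufficient and necessary conditions differ
by an arbitrarily small power of $n$. The results are asymptotic. CLS is
randomised and sets aside a pilot sample, and we have not studied how it
performs in panels of moderate size.

\appendix

\section{Proofs for the weak-factor theory}\label{app:weak}

Assumptions~\ref{ass:strength} and~\ref{ass:reg} are in force in
Appendices~\ref{app:weak} and~\ref{app:inf}. The quadratic forms in
Assumption~\ref{ass:reg}(iii) do not depend on the bases chosen for $\col(U)$
and $\col(V)$, and $\norm{\bar D_\alpha}\vee\norm{\bar D_\gamma}\le C$. Hence
\begin{equation}\label{eq:lev}
 \norm{L_{i\cdot}\mathbf S^{-1/2}}^2\vee q\norm{F_{t\cdot}\mathbf S^{-1/2}}^2\le\chi,
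 \qquad
 \norm{U_{i\cdot}}^2\vee q\norm{V_{t\cdot}}^2\le C\chi .
\end{equation}
Summing over rows gives $\chi\ge c_0/(N\wedge T)$, so $K^2=o(N\wedge T)$.

\subsection{Moments, decoupling and random folds}

\begin{lemma}[Moments and decoupling]\label{lem:mom}
(a) For fixed conformable matrices $H,A_1,A_2$,
\begin{gather*}
 \E\ip{H,E}^4\le C\norm H_F^4,\qquad
 \E\norm{A_1'EA_2}_F^4\le C\norm{A_1}_F^4\norm{A_2}_F^4,\\
 \E\norm{A_1'EH'EA_2}_F^2\le C\norm{A_1}_F^2\norm H_F^2\norm{A_2}_F^2 .
\end{gather*}
The bounds remain true if fixed rows and columns of $E$ are set to zero.

(b) Given the labels, and uniformly in them, the joint law of the arrays
$E^{k,l}$, $0\le k,l\le e$, is within $o(1)$ in total variation of the product
of their marginal laws.
\end{lemma}

\begin{proof}
(a) We use the inequality of \citet{Dav}. If the sigma algebras of $\xi_1$ and
$\xi_2$ have beta-mixing coefficient $b$ and $1/p_1+1/p_2<1$, then
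$|\Cov(\xi_1,\xi_2)|\le Cb^{1-1/p_1-1/p_2}\norm{\xi_1}_{L^{p_1}}\norm{\xi_2}_{L^{p_2}}$.
So the autocovariances of each row decay geometrically. Applied at the largest
gap among four dates, the inequality also bounds their fourth cumulant by
$C\exp\{-c_0(\max_kt_k-\min_kt_k)\}$, since $p>4$. Using
$|h_{t_1}\cdots h_{t_4}|\le\sum_kh_{t_k}^4$ in the cumulant expansion gives
$\E(E_{i\cdot}h)^4\le C\norm h^4$ for all $h\in\R^T$. Independence of the rows
gives the first bound. The second follows from Minkowski's inequality, applied
to the sum of the squared entries.

For the third it suffices to take vectors $A_1=a$ and $A_2=b$. Then
$a'EH'Eb=\sum_{i,l}\xi_{il}$, where
$\xi_{il}:=a_i(E_{i\cdot}H_{l\cdot}')(E_{l\cdot}b)$ has $L^2$ norm at most
$C|a_i|\norm{H_{l\cdot}}\norm b$. The terms with $i=l$ sum to at most
$C\norm a\norm H_F\norm b$ in $L^2$. Among the terms with $i\ne l$,
$\E\xi_{il}\xi_{i'l'}=0$ unless $\{i,l\}=\{i',l'\}$. Their sum therefore has
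second moment at most $2\sum_{i,l}\E\xi_{il}^2$, which gives the bound. Zeroed
rows and columns can be absorbed into $H$, $A_1$ and $A_2$.

(b) Split $\bigcup_l\cM_l$ into maximal runs of consecutive periods. There are
at most $T$ runs, each lies in one fold, and successive runs are at least $q$
periods apart. Fix a unit and detach one run at a time. By the definition of
beta mixing, the joint law of its errors on all runs is within
$CT\exp(-c_0q)$ of the product over runs. The same holds within each fold, so
the joint law is within $CT\exp(-c_0q)$ of the product over folds. Summing over
the independent units gives $CNT\exp(-c_0q)\to0$.
\end{proof}

The estimator depends on the errors only through the arrays $E^{k,l}$. By part
(b) we may treat these arrays as independent given the labels, and we do so
from now on.

\begin{lemma}[Random folds]\label{lem:folds}
Let $K_k:=K$ for $k\le J$ and $K_e:=1$. For all $k\le e$ and $x\in\R^R$,
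\[
 \norm x_*\lesssim K_k\big(\norm{D_\alpha^{1/2}L_kx}+\omega_\alpha^{1/2}\norm{L_kx}\big),
 \qquad
 \norm x_*\lesssim K_k\big(\norm{D_\gamma^{1/2}F_kx}+\omega_\gamma^{1/2}\norm{F_kx}\big).
\]
Moreover $\norm{(L_e-L_\star)x}^2\le CK^2\chi\norm x_*^2$ and
$\norm{X_j-X_j^\star}_F=o_p(1)$.
\end{lemma}

\begin{proof}
Consider the time side. Write $I_{\cM_k}=\sum_g\xi_gI_g$, where $I_g$ selects
segment $g$. The indicators $\xi_g$ have a common mean $\pi$, which is
eventually at least $1/(2K_k)$. They are independent at distance three or more.
So $\E\norm{\sum_g(\xi_g-\pi)H_g}_F^2\le5\sum_g\norm{H_g}_F^2$ for fixed
matrices $H_g$. By \eqref{eq:lev},
\[
 \norm{D_\gamma^{1/2}I_gF\mathbf S^{-1/2}}_F^2\le\chi\tr(I_gD_\gamma),\qquad
 \norm{V'I_gV}_F^2\le C\chi\norm{I_gV}_F^2,
\]
and both sum over $g$ to at most $C\chi$. Hence
\[
 \norm{D_\gamma^{1/2}(F_k-\pi F)x}\lesssim\sqrt\chi\,\norm x_*,\qquad
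 \norm{V'I_{\cM_k}V-\pi I}\lesssim\sqrt\chi .
\]
Since $\sqrt\chi=o(\pi)$, w.p.a.1 we have $\norm{Fx}^2\le2\norm{F_kx}^2/\pi$ and
$\norm{D_\gamma^{1/2}Fx}\le\norm{D_\gamma^{1/2}F_kx}/\pi+\norm x_*/2$.
Substituting in \eqref{eq:starnorm} proves the time-side bound. The unit side
is the same with segments of length one.

The leverages $[P_\cA]_{ii}$ sum to $\dim\cA$, so
$|\cN_e\setminus\cN_\star|\le CK^2$. With \eqref{eq:lev} this gives the bound on
$L_e-L_\star$. It also gives $\norm{X_j^{e,e}-X_j^\star}_F^2\le CK^2\chi$.
Finally, each cell lies outside $\cN_e\times\cM_e$ with probability at most
$C/K$, so $\E\norm{X_j-X_j^{e,e}}_F^2\le C/K$.
\end{proof}

\subsection{Retained strength}

\begin{proof}[Proof of Proposition~\ref{prop:strength}]
We write out the unit side. The time side is symmetric.

Step 1 (the starting space). Put $H:=(D_\alpha+N^{-1}I)^{1/2}$, so that
$\norm{H\Phi_\alpha}_F=O_p(1)$. Given the labels, let $O$ be an $N\times R$
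matrix with orthonormal columns whose span contains $\col(HL_k)$. Then
$\Phi_\alpha'O$ is a standard Gaussian $R\times R$ matrix, and its inverse is
$O_p(1)$. Therefore
\[
 \norm{HL_kx}\lesssim\norm{(H\Phi_\alpha)'L_kx}\lesssim\norm{P_{\cA_0}L_kx}.
\]
As $\cA_0\subseteq\cA_k$,
\begin{equation}\label{eq:sketch}
 \norm{D_\alpha^{1/2}L_kx}+N^{-1/2}\norm{L_kx}\lesssim\norm{P_{\cA_k}L_kx}.
\end{equation}
Let $\tau_k$ be the smallest number such that
$\norm x_*\le\tau_k(\norm{P_{\cA_k}L_kx}\wedge\norm{P_{\cB_k}F_kx})$ for all
$x$. Lemma~\ref{lem:folds} and \eqref{eq:sketch} give $\tau_0\lesssim K\sqrt n$.

Step 2 (a proxy for the loadings). Let $k\ge1$ and $\tau_{k-1}<\infty$. Put
\[
 \Upsilon:=P_{\cB_{k-1}}F_{k-1}(F_{k-1}'P_{\cB_{k-1}}F_{k-1})^{-1}.
\]
Then $F_{k-1}'\Upsilon=I$, and $\norm\Upsilon\le\tau_{k-1}S^{-1/2}$ by
\eqref{eq:starnorm}. The columns of
\[
 \wh L_k:=(G+E)^{k,k-1}\Upsilon=L_k+E^{k,k-1}\Upsilon
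\]
lie in $\cA_k$. The matrix $\Upsilon$ involves only rectangles whose two labels
are at most $k-1$, so it is independent of $E^{k,k-1}$ given the labels. Let
$A$ be any matrix determined by the design and the labels.
Lemma~\ref{lem:mom}(a) and $\norm x\le S^{-1/2}\norm x_*$ give, for each such
$A$ and uniformly in $x$,
\begin{equation}\label{eq:proxy}
 \norm{A'(\wh L_k-L_k)x}\lesssim\norm A_F\,\frac{\tau_{k-1}}{S}\,\norm x_* .
\end{equation}
The time-side proxy $\wh F_k$ is defined in the same way and obeys the same
bound.

Step 3 (the recursion). Let $\norm x_*=1$, and put $\ell:=\norm{L_kx}$,
$z:=\norm{P_{\cA_k}L_kx}$ and $\vartheta:=\tau_{k-1}/S$. Use
$\wh L_kx\in\cA_k$, and apply \eqref{eq:proxy} with $A=I$ and with $A=P_{L_k}$.
This gives
\[
 \ell^2=(L_kx)'\wh L_kx-(L_kx)'(\wh L_k-L_k)x
 \le z\ell+O_p(1)\,(z\sqrt N\vartheta+\ell\vartheta).
\]
Now $z\ell\le(z^2+\ell^2)/2$, and $\ell\lesssim\sqrt Nz$ by \eqref{eq:sketch}.
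Hence $\ell^2\lesssim z^2+z\sqrt N\vartheta$. Lemma~\ref{lem:folds} and
\eqref{eq:sketch} then yield
$1\lesssim K_k^2(z^2+z\,\omega_\alpha\sqrt N\vartheta)$, and so
$1/z\lesssim K_k+K_k^2\omega_\alpha\sqrt N\vartheta$. Combining the two sides
and using the definition of $\Theta$,
\[
 \tau_k\lesssim K_k+K_k^2\,\Theta^{-1}n^{-1/(2J)}\,\tau_{k-1}.
\]
Since $K^2=o(\Theta)$, induction gives $\tau_k\lesssim Kn^{(J-k)/(2J)}$ for
$k\le J$. Thus $\tau_J\lesssim K$ and $\tau_e\lesssim1$. Finally,
$\cA_e\subseteq\cA$ and $\cB_e\subseteq\cB$, and
$\norm{(L_e-L_\star)x}=o(1)\norm x_*$ by Lemma~\ref{lem:folds}. This proves the
first claim. The second follows from \eqref{eq:starnorm}.
\end{proof}

\subsection{Negligible remainder}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
For a unit vector $w$ we have $\Psi_\alpha w=L_\star x$ with
$\norm{\bar Lx}\le1$, and similarly for $\Psi_\gamma$. It therefore suffices to
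show that
\begin{equation}\label{eq:goal}
 (a+L_\star x)'(X_j^\star-\Pi X_j^\star)(b+F_ey)=o_p(1)
\end{equation}
uniformly over $\norm a,\norm b,\norm{\bar Lx},\norm{\bar Fy}\le1$. All bounds
below are uniform over this set, on which $\norm x_*\vee\norm y_*\lesssim1$ by
Proposition~\ref{prop:strength}.

Put $l:=L_ex$, $\bar l:=P_\cA l$, $l_\circ:=l-\bar l$ and $\hat l:=\wh L_ex$.
Define $f,\bar f,f_\circ,\hat f$ from $F_ey$ and $\cB$ in the same way. By
Lemma~\ref{lem:folds}, $\norm{l-L_\star x}=o_p(1)$ and
$\norm{\bar l}\le1+o_p(1)$. In \eqref{eq:proxy} with $k=e$, the factor
$\tau_J/S\lesssim K/\Theta$ is $o_p(1)$.

Step 1 (one side). The vector $l_\circ$ is orthogonal to
$D_\alpha\hat l\in\cA$. It is also orthogonal to $\cA^{\rm pc}$, whose
projector commutes with $D_\alpha$. Hence
\[
 \norm{D_\alpha^{1/2}l_\circ}^2
 =l_\circ'D_\alpha(l-\hat l)-l_\circ'D_\alpha M_{\cA^{\rm pc}}\bar l .
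\]
Since $\tr D_\alpha\le C$, we have
$\norm{D_\alpha^{1/2}M_{\cA^{\rm pc}}}\le CK^{-1/2}$. Cauchy--Schwarz and
\eqref{eq:proxy} with $A=D_\alpha^{1/2}$ give
\begin{equation}\label{eq:oneside}
 \norm{X_j'l_\circ}\le\norm{D_\alpha^{1/2}l_\circ}
 \le\norm{D_\alpha^{1/2}(l-\hat l)}+CK^{-1/2}\norm{\bar l}=o_p(1).
\end{equation}
In particular $\norm{X_j'l}\lesssim1$. Likewise $\norm{X_jf_\circ}=o_p(1)$.

Step 2 (both sides). The vector $l_\circ$ is orthogonal to $X_j\hat f\in\cA$,
so
\[
 l_\circ'X_jf=(X_j'l)'(f-\hat f)-\bar l'X_j(f-\hat f)=o_p(1).
\]
For the first term we used the time-side version of \eqref{eq:proxy} with $A$
the projector on $\col(X_j'L_e)$, which has rank at most $R$. For the second we
used it with $A=X_j'$. Together with Step 1, this shows that for all $a_1,b_1$
of norm $O_p(1)$,
\begin{equation}\label{eq:both}
 (a_1+l)'X_j(b_1+f)=(a_1+\bar l)'X_j(b_1+\bar f)+o_p(1).
\end{equation}

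Step 3 (the evaluation sample). Take $a_1:=I_{\cN_\star}a+L_\star x-l$ and
$b_1:=I_{\cM_e}b$. The left side of \eqref{eq:both} is then
$(a+L_\star x)'X_j^\star(b+F_ey)$. On the right side,
$a_1+\bar l=I_{\cN_\star}a+\bar Lx+o_p(1)$. We have
$\norm{X_j-\Pi X_j}\le CK^{-1/2}$ and $\norm{X_j-X_j^\star}_F=o_p(1)$. So each
of $X_j$, $I_{\cN_\star}X_j$, $X_jI_{\cM_e}$ and $X_j^\star$ is within $o_p(1)$
of $\Pi X_j^\star$ in operator norm. The right side of \eqref{eq:both}
therefore equals, up to $o_p(1)$,
\[
 (a+\bar Lx)'(\Pi X_j^\star)(b+\bar Fy)=(a+L_\star x)'(\Pi X_j^\star)(b+F_ey).
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Proofs for the inference theory}\label{app:inf}

Let $\mathcal F$ be generated by the labels, $\Phi_\alpha$, $\Phi_\gamma$ and
the arrays $E^{k,l}$ with $(k,l)\ne(e,e)$. The objects $\cA$, $\cB$,
$\cN_\star$, $\Psi_\alpha$, $\Psi_\gamma$ and $Z$ are $\mathcal F$-measurable,
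and Lemma~\ref{lem:mom}(a) applies to $E^\star$ given $\mathcal F$.

In Sections~\ref{app:extra} and~\ref{app:main} we drop the stars, so that
$Y,X,G,E$ denote the evaluation arrays. By Lemma~\ref{lem:folds}, the
non-collinearity condition of Assumption~\ref{ass:reg}(ii) holds for them
w.p.a.1, with a smaller constant. The minimum in \eqref{eq:ls} is then
attained, and $Q\succeq c_0I$.

\subsection{The extrapolation error}\label{app:extra}

For a given $\theta$ put $h:=\norm{\theta-\theta_0}$ and
$\Delta:=E-X(\theta-\theta_0)$, so that $W=G+\Delta$. Let $\wh P_\alpha$ and
$\wh P_\gamma$ project on the column and row spaces of
$B_\lambda=B_\lambda(\theta)$.

\begin{lemma}[Extrapolation error]\label{lem:extra}
(a) Uniformly over $\lambda\ge1$ and $h\le\lambda$,
\[
 \norm{\ip{X^\perp,\wh G_\lambda(\theta)-G}}\lesssim K+\rho\lambda .
\]
(b) Let $\lambda=K^2$. Uniformly over $h\le K^2$, w.p.a.1 $B_\lambda$ is the
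unique best rank-$R$ approximation of $\Pi W$, and
\begin{gather*}
 \norm{B_\lambda^+}\lesssim\frac1\Theta,\qquad
 \norm{\wh P_\alpha-P_{\bar L}}+\norm{\wh P_\gamma-P_{\bar F}}\lesssim\frac{K+h}\Theta,
 \qquad
 \norm{B_\lambda-\bar G-\cT\Delta}_F\lesssim\frac{K^4}\Theta,\\
 \norm{\ip{X^\perp,\wh G_\lambda(\theta)-G}}\lesssim\rho(1+h)+\frac{K^4}\Theta .
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:lift}, $(I-\Psi_\alpha)G=0$ and $G(I-\Psi_\gamma)'=0$. Hence
\begin{equation}\label{eq:sides}
 WP_\cB=\Psi_\alpha(\Pi W)+(I-\Psi_\alpha)\Delta P_\cB,\qquad
 P_\cA W=(\Pi W)\Psi_\gamma'+P_\cA\Delta(I-\Psi_\gamma)' .
\end{equation}
Fix $j$ and define
\begin{align*}
 \Xi_1&:=\Psi_\alpha'X_j^\perp\Psi_\gamma,&
 \Xi_2&:=\Psi_\alpha'X_j^\perp(I-\Psi_\gamma),\\
 \Xi_3&:=(I-\Psi_\alpha)'X_j^\perp\Psi_\gamma,&
 \Xi_4&:=(I-\Psi_\alpha)'X_j^\perp(I-\Psi_\gamma).
\end{align*}
Insert \eqref{eq:sides} in $\wh G_\lambda=(WP_\cB)B_\lambda^+(P_\cA W)$. Since
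$(\Pi W)B_\lambda^+=\wh P_\alpha$, $B_\lambda^+(\Pi W)=\wh P_\gamma$ and
$\wh P_\alpha(\Pi W)=B_\lambda$, we obtain the exact identity
\begin{equation}\label{eq:four}
\begin{split}
 \ip{X_j^\perp,\wh G_\lambda-G}
 ={}&\ip{\Xi_1,B_\lambda-\bar G}+\tr(\wh P_\alpha P_\cA\Delta\Xi_2')\\
 &+\tr(\Xi_3'\Delta P_\cB\wh P_\gamma)
 +\tr(B_\lambda^+P_\cA\Delta\Xi_4'\Delta P_\cB).
\end{split}
\end{equation}
The four $\Xi$'s are $\mathcal F$-measurable and have operator norm at most
$4\rho$. The first three have rank at most $R$, and the four sum to
$X_j^\perp$. So all have Frobenius norm $O_p(1)$. We have
$\norm{P_\cA}_F^2\vee\norm{P_\cB}_F^2\le CK$ and $\norm{\Delta-E}_F\le Ch$.
Lemma~\ref{lem:mom}(a) therefore gives, for each $\Xi$ and uniformly in
$\theta$,
\begin{equation}\label{eq:noise}
\begin{gathered}
 \zeta:=\norm{\Pi\Delta}\lesssim K+h,\qquad
 \norm{P_\cA\Delta\Xi'}+\norm{\Xi'\Delta P_\cB}\lesssim K+\rho h,\\
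 \norm{P_\cA\Delta\Xi'\Delta P_\cB}\lesssim K+Kh+\rho h^2 .
\end{gathered}
\end{equation}

(a) As $s_{R+1}(\Pi W)\le\zeta$, we have
$\norm{B_\lambda-\bar G}\le\lambda+2\zeta$. Also
$\norm{B_\lambda^+}\le1/\lambda$. Each term in \eqref{eq:four} is the trace of
a matrix of rank at most $R$, so \eqref{eq:noise} bounds each by
$O_p(1)(K+\rho\lambda)$.

(b) Here $\zeta\lesssim K^2=o(\Theta)$, while $\Theta\lesssim s_R(\bar G)$ by
Proposition~\ref{prop:strength}. By Weyl's inequality, w.p.a.1
$s_R(\Pi W)\ge s_R(\bar G)/2>\lambda\vee s_{R+1}(\Pi W)$. This gives the first
claim and the bound on $B_\lambda^+$.

Next, $\norm{(I-\wh P_\alpha)\bar G}\le2\zeta$. The projectors $\wh P_\alpha$
and $P_{\bar L}$ have equal rank, so
\[
 \norm{\wh P_\alpha-P_{\bar L}}=\norm{(I-\wh P_\alpha)P_{\bar L}}
 \le2\zeta/s_R(\bar G),
\]
and likewise for $\wh P_\gamma$. It follows that
\[
 \Pi W-B_\lambda=(I-\wh P_\alpha)(\Pi\Delta)(I-\wh P_\gamma)
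 +(I-\wh P_\alpha)\bar G\,P_{\bar F}(I-\wh P_\gamma)
\]
differs from $M_{\bar L}(\Pi\Delta)M_{\bar F}$ by at most
$8\zeta^2/s_R(\bar G)$ in operator norm. The difference equals
$\bar G+\cT\Delta-B_\lambda$ and has rank at most $4R$. This gives the third
bound.

For the last bound, \eqref{eq:lift} shows that $\cT\Xi_1=\Xi_1$,
$P_{\bar L}\Xi_2=\Xi_2$ and $\Xi_3P_{\bar F}=\Xi_3$. By the bounds just proved
and \eqref{eq:noise}, the right side of \eqref{eq:four} equals
$\ip{\Xi_1+\Xi_2+\Xi_3,\Delta}+O_p(K^4/\Theta)$. The matrix
$\Xi_1+\Xi_2+\Xi_3$ is $\mathcal F$-measurable and has Frobenius norm at most
$C\rho$. Its inner product with $\Delta$ is therefore at most
$O_p(1)\rho(1+h)$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $h_m:=\norm{\theta^{(m)}-\theta_0}$ and
$\wh G_m:=\wh G_{\lambda_m}(\theta^{(m)})$.

Step 1 (localisation). We show that w.p.a.1 $h_m\le\lambda_m$ for all $m$. For
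OLS, $h_0\lesssim\norm G_F+1\le Cn$, so $h_0\le\lambda_0=K^2n$ w.p.a.1.

Suppose $h_m\le\lambda_m$, and put
$H:=X(\theta^{(m+1)}-\theta_0)+\Gamma^{(m+1)}-\bar G$. Comparing the objective
in \eqref{eq:ls} with its value at $(\theta_0,\bar G)$ gives
\[
 \norm H_F^2\le2\ip{\Pi H,\Pi E}
 +2(\theta^{(m+1)}-\theta_0)'\ip{X^\perp,E+G-\wh G_m}.
\]
Non-collinearity gives $\norm H_F\ge c_0h_{m+1}$. Also
$\norm{\Pi E}_F\lesssim K$ and $\norm{\ip{X^\perp,E}}\lesssim1$. By
Lemma~\ref{lem:extra}(a), $h_{m+1}\lesssim K+\rho\lambda_m$, with a factor that
does not depend on $m$. Since $K\to\infty$ and $\rho=o_p(1)$, on a single event
of probability approaching one we have
$h_{m+1}\le K^2/2+\lambda_m/4\le\lambda_{m+1}$. This completes the induction.

Step 2 (expansion). Let $m\ge\bar m$, so that $\lambda_m=K^2$ and
Lemma~\ref{lem:extra}(b) applies at $\theta^{(m)}$ and $\theta^{(m+1)}$.
Minimising \eqref{eq:ls} over $\Gamma$ gives
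$\Gamma^{(m+1)}=B_{K^2}(\theta^{(m+1)})$. With $\Delta$ evaluated at
$\theta^{(m+1)}$, the first-order condition for $\theta$ is
\[
 \ip{X,\Delta+\bar G-\Gamma^{(m+1)}}=\ip{X^\perp,\wh G_m-G}.
\]
Up to $O_p(K^4/\Theta)$, the left side is
$\ip{X,\Delta-\cT\Delta}=\ip{Z,E}-Q(\theta^{(m+1)}-\theta_0)$. Put
$w_m:=\norm{\theta^{(m)}-\theta_0-Q^{-1}\ip{Z,E}}$. Since $\ip{Z,E}=O_p(1)$,
Lemma~\ref{lem:extra}(b) gives
\[
 w_{m+1}\lesssim\rho\,w_m+\rho+K^4/\Theta .
\]
So w.p.a.1 $w_{m+1}\le w_m/2+o_p(1)$, where the $o_p(1)$ term does not depend
on $m$. As $w_{\bar m}\lesssim K^2$ and $2^{-\bar m}K^2\le K^2/n\to0$, we get
$w_{2\bar m}=o_p(1)$. This is the stated expansion.

Step 3 (central limit theorem). Write $\ip{Z,E}=\sum_{i\in\cN_\star}\psi_i$,
where $\psi_i:=(\sum_tZ_{j,it}E_{it})_{j\le d}$. Given $\mathcal F$, the
$\psi_i$ are independent and centred. The columns of $Z_j-X_j$ lie in $\cA$.
So for $i\in\cN_\star$, row $i$ of $Z_j$ has squared norm at most
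$C(\chi+1/K)$. By Lemma~\ref{lem:mom}(a), $\Omega\preceq CI$ and
\begin{equation}\label{eq:lyap}
 \sum_i\E[\norm{\psi_i}^4\mid\mathcal F]\le C(\chi+1/K)\to0 .
\end{equation}
For $\theta\in\R^d$, let $H$ be the restriction of $Z\theta$ to the evaluation
cells. Assumption~\ref{ass:reg}(i) gives
$\theta'\Omega\theta\ge c_0\norm H_F^2$. Also
$\norm H_F\norm{X\theta}_F\ge\ip{Z\theta,X\theta}=\theta'Q\theta$. Hence
$\Omega\succeq c_0I$ w.p.a.1, which gives the bounds on $\sV$. Lyapunov's
theorem, applied given $\mathcal F$, yields
$\sV^{-1/2}Q^{-1}\ip{Z,E}\Rightarrow\mathcal N(0,I_d)$.

Step 4 (variance estimation). Evaluate everything at $\wh\theta$, where
$h=O_p(1)$, and write $B:=B_{K^2}(\wh\theta)$. By Lemma~\ref{lem:extra}(b),
$\wh Z_j-Z_j=\Pi(\wh Z_j-Z_j)$ has Frobenius norm $O_p(K/\Theta)$. So
$\wh Q-Q=o_p(1)$. By \eqref{eq:lyap}, $\sum_i\psi_i\psi_i'-\Omega=o_p(1)$. It
remains to show that $\sum_i\norm{\wh\psi_i-\psi_i}^2=o_p(1)$.

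Fix a coordinate $j$ and suppress it. The scores $\wh\psi_i$ and $\psi_i$ are
the diagonal entries of $\wh E\wh Z'$ and $EZ'$. Put
$\mathring Z:=Z(I-\Psi_\gamma)$. By \eqref{eq:lift},
$Z\Psi_\gamma=X^\perp\Psi_\gamma$, which has Frobenius norm at most $C\rho$.
We have $\wh E=(I-WB^+)W$, $\wh E\wh P_\gamma=0$ and $G\mathring Z'=0$. Hence
\begin{equation}\label{eq:vardec}
\begin{split}
 \wh E\wh Z'-EZ'
 ={}&\wh EP_\cB(\wh Z-Z)'+\wh EP_\cB(P_{\bar F}-\wh P_\gamma)(Z\Psi_\gamma)'\\
 &-WB^+P_\cA\Delta\mathring Z'+(\Delta\mathring Z'-EZ').
\end{split}
\end{equation}
Let $\nu_i:=1+\norm{E_{i\cdot}P_\cB}$, so that
$\E[\nu_i^4\mid\mathcal F]\le CK^2$. By \eqref{eq:lev} and
Proposition~\ref{prop:strength}, the rows of $\Psi_\alpha$ have norm
$O_p(\sqrt\chi)$, uniformly in $i$. Apply \eqref{eq:sides} to
$\wh EP_\cB=WP_\cB(I-\wh P_\gamma)$ and to $WB^+=WP_\cB B^+$. Using
$\norm{(\Pi W)(I-\wh P_\gamma)}\le\zeta\lesssim K$ and $K\sqrt\chi\to0$, we get
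\[
 \norm{(\wh EP_\cB)_{i\cdot}}\lesssim\nu_i,\qquad
 \norm{(WB^+)_{i\cdot}}\lesssim\sqrt\chi+\nu_i/\Theta .
\]
Up to an $O_p(1)$ factor, the $i$th diagonal entries of the four terms in
\eqref{eq:vardec} are therefore bounded by
\begin{gather*}
 \frac K\Theta\,\nu_i[P_\cA]_{ii}^{1/2},\qquad
 \frac K\Theta\,\nu_i\norm{(Z\Psi_\gamma)_{i\cdot}},\\
 \Big(\sqrt\chi+\frac{\nu_i}\Theta\Big)
 \big(\norm{P_\cA E\mathring Z_{i\cdot}'}+\norm{\mathring Z_{i\cdot}}\big),\qquad
 |E_{i\cdot}(Z\Psi_\gamma)_{i\cdot}'|+\sqrt\chi\,\norm{\mathring Z_{i\cdot}}.
\end{gather*}
By Lemma~\ref{lem:mom}(a), the sums of their squares over $i$ have orders
$K^4/\Theta^2$, $K^3\rho^2/\Theta^2$, $K\chi+K^2/\Theta^2$ and $\rho^2+\chi$.
All four vanish. So $\wh\sV-\sV=o_p(1)$, and Slutsky's theorem completes the
proof.
\end{proof}

\subsection{Efficiency}

From here on $X$ and $E$ again denote the full arrays.

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
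With $H_j=(X_j^\star)^\perp$, we have
$Z_j-M_{\bar L}X_j^\star M_{\bar F}=H_j-M_{\bar L}H_jM_{\bar F}$. This matrix
has rank at most $2R$ and operator norm at most $2\rho$. By
Lemma~\ref{lem:folds},
\begin{equation}\label{eq:Zapprox}
 \norm{Z_j-M_{\bar L}X_jM_{\bar F}}_F=o_p(1).
\end{equation}
Under homoskedasticity
$\Omega=\sigma_\varepsilon^2(\ip{Z_j^\star,Z_l^\star})_{j,l}\preceq\sigma_\varepsilon^2Q$,
and so $\sV\preceq\sigma_\varepsilon^2Q^{-1}$.

(i) As in the proof of Lemma~\ref{lem:folds},
$\norm{U-I_{\cN_\star}U}_F^2=O_p(1/K+K^2\chi)$. If $\omega_\alpha=1$, then
$\norm x_*\le C\norm{Lx}$ and $\sqrt N/S\le1/\Theta$. In that case
\eqref{eq:proxy} with $A=I$ gives
$\norm{M_\cA L_ex}\lesssim(K/\Theta)\norm{Lx}$. So $\norm{M_\cA U}=o_p(1)$ under
either hypothesis, and $\norm{P_{\bar L}-P_U}=o_p(1)$. The time side is the
same.

Put $Z_j^{\rm or}:=M_UX_jM_V$, with Gram matrix $Q_{\rm or}\succeq c_0I$. By
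\eqref{eq:Zapprox}, $\norm{Z_j-Z_j^{\rm or}}_F=o_p(1)$, so
$Q-Q_{\rm or}=o_p(1)$. By \eqref{eq:lev} the rows of $Z_j^{\rm or}$ have squared
norm at most $C\chi$. Hence $\norm{Z_j^{\rm or}-(Z_j^{\rm or})^\star}_F=o_p(1)$,
again as in Lemma~\ref{lem:folds}. Now
\[
 \ip{Z_j,E^\star}-\ip{Z_j^{\rm or},E}
 =\ip{Z_j^\star-(Z_j^{\rm or})^{e,e},E^{e,e}}
 -\ip{Z_j^{\rm or}-(Z_j^{\rm or})^{e,e},E}.
\]
Both weight matrices have Frobenius norm $o_p(1)$. The first is
$\mathcal F$-measurable. The second depends only on the labels, which are
independent of $E$ under the original law. So both terms are $o_p(1)$, and
Theorem~\ref{thm:main} gives the equivalence with $\wh\beta^{\rm or}$.

On a block $b$ of the sample split of CF, the oracle CUH weights are
$z_j=A_b'A_bX_j^{(b)}B_bB_b'$, in the notation of their Appendix~B.2. Here
$A_b$ annihilates the block's rows of $U$, and $B_b'$ annihilates its rows of
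$V$. Hence $U'z_j=0$ and $z_jV=0$. Their Gram matrix is thus
$\bar Q=(\ip{z_j,X_l})_{j,l}=(\ip{z_j,Z_l^{\rm or})}_{j,l}$. The joint Gram
matrix of $(z,Z^{\rm or})$ is positive semidefinite, so
$(\ip{z_j,z_l})_{j,l}\succeq\bar QQ_{\rm or}^{-1}\bar Q$. Under
homoskedasticity,
\[
 \sV_{\rm CUH}=\sigma_\varepsilon^2\bar Q^{-1}(\ip{z_j,z_l})_{j,l}\,\bar Q^{-1}
 \succeq\sigma_\varepsilon^2Q_{\rm or}^{-1}\succeq\sV+o_p(1).
\]

(ii) For $A$ determined by $\mathcal C_0$ and the labels, \eqref{eq:twoblock}
gives
\begin{equation}\label{eq:generic}
 \norm{\cV_j'A}_F\lesssim N^{-1/2}\norm A_F,\qquad
 \norm{\cV_jA}_F\lesssim T^{-1/2}\norm A_F,
\end{equation}
whenever the product is defined. Also $\norm{\cV_j}_F$ and
$\norm{\Gamma_{X,j}}_F$ are $O_p(1)$.

Let $u=\bar Lx$ be a unit vector and put $l:=L_ex$. By \eqref{eq:oneside} and
Lemma~\ref{lem:folds}, $X_j'u=X_j'l+o_p(1)$. By \eqref{eq:lev},
$\norm l^2\le N\chi\norm x_*^2\lesssim N\chi$. Since
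$l\in\col(I_{\cN_e}U)$, \eqref{eq:generic} gives
$\norm{\cV_j'l}\lesssim\sqrt\chi$. So $X_j'u=\Gamma_{X,j}'l+o_p(1)$.

The vector $\Gamma_{X,j}'l$ therefore has norm $O_p(1)$. It lies in
$\col(\Gamma_{X,j}'I_{\cN_e}U)$, which has dimension at most $R$. By
\eqref{eq:generic}, $\norm{\cV_jX_j'u}=o_p(1)$, and also
$\norm{\cV_j\Gamma_{X,j}'}_F=o_p(1)$. Hence, uniformly in $u$,
\[
 \norm{\cV_j'u}^2=u'\cV_jX_j'u-u'\cV_j\Gamma_{X,j}'u=o_p(1).
\]
Thus $\norm{P_{\bar L}\cV_j}_F=o_p(1)$, and symmetrically
$\norm{\cV_jP_{\bar F}}_F=o_p(1)$.

By \eqref{eq:Zapprox}, $Z_j=\cV_j+M_{\bar L}\Gamma_{X,j}M_{\bar F}+o_p(1)$ in
Frobenius norm. The cross terms satisfy
$\ip{\cV_j,M_{\bar L}\Gamma_{X,l}M_{\bar F}}=\ip{\cV_j,\Gamma_{X,l}}+o_p(1)=o_p(1)$
by \eqref{eq:twoblock}. So $Q\succeq\Sigma_\eta+\wt G+o_p(1)$, which gives the
claim.
\end{proof}

\section{Proof of the sharp frontier}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
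(i) Choose $J\ge1/(4\delta)$ so large that $n^{1/(2J)}\le(N\wedge T)^{1/4}$
eventually. Take $\omega_\alpha=n^{-1/(2J)}N^{-1/2}$ and
$\omega_\gamma=n^{-1/(2J)}T^{-1/2}$. We check the assumptions along an arbitrary
sequence in $\mathcal P_{NT}$.

The matrices $(a_{il})/\sqrt N$ and $(b_{tl})/\sqrt T$ have asymptotically
orthonormal columns, and multiplying $X$ by them on either side gives
$I_3+o_p(1)$. So $s_3(X)\ge1-o_p(1)$, and non-collinearity holds w.p.a.1. The
regressors are bounded, $u_1=\varphi/\sqrt N$ and $v_1=f/\sqrt T$. Hence
$\chi\le Cq(N\wedge T)^{-1/4}$. Next,
\[
 \norm{X'u_1}\ge\frac1{NT}\sum_{i,t}\varphi_ix_{it}b_{tl_0}
 =\varrho_u+O_p(N^{-1/2}),
\]
and $N^{-1/2}=o(\omega_\alpha^{1/2})$. The time side is the same. So w.p.a.1
$\Theta=S\ge c_0\mathcal I_{NT}(n^{-\delta})$.

Choose $K\to\infty$ with $K\le\log n$ and $K^4=o(\mathcal I_{NT}(n^{-\delta}))$.
Given $\mathcal C_0$, the entries of $\sqrt{NT}\cV_1$ are centred and
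uncorrelated, with variance $\Sigma_\eta+2$, and their mean square converges to
this value. So \eqref{eq:twoblock} holds. The central limit theorem in the
proof of Theorem~\ref{thm:main} is conditional on the design and $\mathcal F$,
which determine $\sV$. By Proposition~\ref{prop:eff}(ii), every limit point is
therefore a mixture of centred normal laws with variances at most
$\sV_{\rm FK}$.

(ii) Step 1 (a local family). Let $h_0:=\sup\mathcal I_{NT}(\varpi_{NT})$, and
set
\[
 \varrho_u:=1\wedge(\epsilon_u\vee\varpi_{NT}N^{-1/4}),\qquad
 \varrho_v:=1\wedge(\epsilon_v\vee\varpi_{NT}T^{-1/4}).
\]
Then $\varrho_u^2\sqrt N\to\infty$ and $\varrho_v^2\sqrt T\to\infty$. For fixed
$\theta\in\R$, $h>h_0$ and $l_0$, take $\beta=\theta/\sqrt{NT}$ and
$c=h/(\varrho_u\varrho_v\sqrt{NT})$. These laws eventually belong to
$\mathcal P_{NT}$.

Step 2 (averaging over the factors). Condition on all the $a_{il}$, $b_{tl}$
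and $\eta_{it}$. Write $a$ and $b$ for the vectors with index $l_0$. Put
$\varphi=\varrho_ua+w$, $f=\varrho_vb+z$ and $G_0:=c\varrho_u\varrho_vab'$. The
entries of $w$ and $z$ are independent, centred and bounded by two, and
\[
 G-G_0=c\,(\varrho_uaz'+\varrho_vwb'+wz').
\]
We compare the law of $Y$ with the Gaussian law that has mean $X\theta+G_0$ and
identity covariance. A Gaussian integral shows that their chi-square divergence
is $\E\exp\ip{G-G_0,\wt G_1-G_0}-1$, where $\wt G_1$ is an independent copy of
$G$, built from $(\wt w,\wt z)$.

Let $M$ be the largest absolute value among $a'w$, $a'\wt w$ and $w'\wt w$,
divided by $\sqrt N$, and $b'z$, $b'\wt z$ and $z'\wt z$, divided by $\sqrt T$.
By Hoeffding's inequality, $\E\exp(c_0M^2)\le C$. The inner product has nine
terms. Two of them are $c^2\varrho_u^2Nz'\wt z$ and $c^2\varrho_v^2Tw'\wt w$.
Each of the other seven is at most $c^2\sqrt{NT}M^2$ in absolute value. So
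\[
 |\ip{G-G_0,\wt G_1-G_0}|
 \le h^2\Big(\frac{M}{\varrho_v^2\sqrt T}+\frac{M}{\varrho_u^2\sqrt N}
 +\frac{7M^2}{\varrho_u^2\varrho_v^2\sqrt{NT}}\Big)=o(1)(1+M^2).
\]
The divergence thus tends to zero, uniformly in the conditioning variables. So
does the total variation distance, and we may replace $G$ by $G_0$.

Step 3 (the limit experiment). Put $X^{(l)}:=(a_{il}b_{tl})/\sqrt{NT}$ for
$l=1,2,3$ and $X^{(0)}:=(\eta_{it})/\sqrt{NT}$. For $\mu\in\R^4$ consider the
model $Y=\sum_{l=0}^3\mu_lX^{(l)}+E$. Our family corresponds to
$\mu_l=\theta+h\mathbf 1\{l=l_0\}$.

The Gram matrix of the $X^{(l)}$ converges in probability to
$\mathsf I:={\rm diag}(\Sigma_\eta,1,1,1)$. Under $\mu=0$, the vector
$\xi_{NT}:=(\ip{X^{(l)},Y})_l$ converges to $\xi\sim\mathcal N(0,\mathsf I)$,
and the log likelihood ratio is $\mu'\xi_{NT}-\mu'\mathsf I\mu/2+o_p(1)$. These
laws are therefore mutually contiguous.

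Let $\wt\beta$ have either of the two properties in part (ii). By contiguity,
$\sqrt{NT}\wt\beta$ is tight under $\mu=0$. Along a subsequence,
$(\sqrt{NT}\wt\beta,\xi_{NT})$ then converges to some $(\mathsf T,\xi)$ with law
$\mathbb P_0$. Le Cam's third lemma \citep[Theorem~6.6]{vdV} states that the
limit under $\mu$ is the law $\mathbb P_\mu$ with density
$\exp(\mu'\xi-\mu'\mathsf I\mu/2)$ relative to $\mathbb P_0$. If
$\E_\mu\mathsf T^2<\infty$, differentiating the density of
$\mathbb P_{\mu+s\nu}$ relative to $\mathbb P_\mu$ in $L^2(\mathbb P_\mu)$ gives
\begin{equation}\label{eq:deriv}
 \frac{d}{ds}\E_{\mu+s\nu}\mathsf T\Big|_{s=0}=\Cov_\mu(\mathsf T,\nu'\xi),
 \qquad\nu\in\R^4 .
\end{equation}

Step 4 (no estimator keeps the $x$-only block). Suppose that $\mathsf T$ has
mean $\theta$ and variance at most $\sV_{\rm FK}$ for all $\theta$, $h>h_0$ and
$l_0$. Apply \eqref{eq:deriv} along the path $(\theta+s,h-s)$. This gives
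$\Cov_\mu(\mathsf T,\sum_{l\ne l_0}\xi_l)=1$. The sum has variance
$\Sigma_\eta+2=1/\sV_{\rm FK}$, so equality holds in the Cauchy--Schwarz
inequality. Hence $\mathsf T-\sV_{\rm FK}\sum_{l\ne l_0}\xi_l$ is
$\mathbb P_\mu$-almost surely constant.

All the laws $\mathbb P_\mu$ have the same null sets. Taking $l_0=1$ and
$l_0=2$ shows that $\xi_1-\xi_2$ is almost surely constant. This is a
contradiction, because its variance is two.

Step 5 (a common normal limit). Suppose that $\mathsf T\sim\mathcal N(\theta,v)$
for all $\theta$, $h>h_0$ and $l_0$. For bounded measurable $\phi$, the
expectation $\E_\mu\phi(\mathsf T)$ is real analytic in $h$ and constant for
$h>h_0$. It is therefore constant on $\R$, and
$\mathsf T\sim\mathcal N(\theta,v)$ for every $h\in\R$.

Apply \eqref{eq:deriv} at $\mu=0$. Varying $h$ gives
$\Cov_0(\mathsf T,\xi_l)=0$ for $l=1,2,3$. Varying $\theta$ gives
$\Cov_0(\mathsf T,\sum_{l=0}^3\xi_l)=1$. So $\Cov_0(\mathsf T,\xi_0)=1$, and
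Cauchy--Schwarz yields $v\Sigma_\eta\ge1$. That is, $v\ge\sV_{\rm CCEF}$.
\end{proof}

\end{document}
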